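# The Expressive Power of Nonparametric Involutive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric involutive MCMC (NP-iMCMC) samples from a probabilistic program by applying involutions that commute with projections, and lengthening the trace on demand. We ask which reversible Markov kernels arise in this way. In a fixed dimension, all of them do. Across dimensions, the sampler turns out to be an online algorithm: it must select a shorter destination before it reads the coordinates that it will discard. This leads to an exact characterisation for measurable involutions, in which the price of a kernel is a maximal leakage. In particular, the exact split–merge move of reversible jump MCMC cannot be implemented. Differentiable involutions face a further, topological obstruction: their selections are irrevocable. With Gaussian auxiliary variables they cannot even approximate a birth–death chain, and under a connectedness assumption we determine exactly what they can approximate. Finally, two measurable steps suffice to implement every lazy reversible kernel.

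## 1 Introduction

A program in a universal probabilistic programming language may make a different number of random choices on each run. Its posterior therefore lives on traces of many lengths, and a Markov chain that targets it has to move between them. Reversible jump MCMC (Green, 1995) leaves the design of these moves, such as births, deaths, splits and merges, to the user. The NP-iMCMC algorithm of Mak, Zaiser and Ong (2022) asks instead for an auxiliary kernel and an involution in each dimension, and changes the dimension automatically.

However, the involutions cannot be chosen independently. They must satisfy the *projection commutation property*, which Mak et al. introduce as a hypothesis for correctness. We ask what this hypothesis costs:

> Which reversible kernels are the transition kernel of an NP-iMCMC sampler?

**Contributions.** We answer the question with three conditions on a kernel, defined in Sec. 3.2. They mention neither involutions nor auxiliary variables.

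| Sampler | Auxiliary kernel | Reversible kernels obtained |
|---|---|---|
| measurable | arbitrary | exactly the *prefix-dominated* ones (Thm. 3.3) |
| measurable | density at most $\Lambda$ | exactly the *$\Lambda$-bounded* ones (Thm. 3.3) |
| measurable | non-anticipating, e.g. standard Gaussian | exactly the $1$-bounded ones (Thm. 3.3) |
| continuous, or $C^\infty$ | non-anticipating | only *summable* ones; a dense set of these under (V4) (Thm. 4.2) |
| two measurable steps | standard Gaussian | all lazy ones (Thm. 5.1) |

Two standard moves show that the restrictions matter (Sec. 6). No NP-iMCMC sampler performs the exact merge of two parameters into their normalised sum. On the geometric program, a differentiable sampler with Gaussian auxiliary variables satisfies

$$\sum_{k\ge1}\Pr(\text{next length}=k\mid\text{current length}=k+1)\le1,$$

whereas a simple piecewise smooth sampler makes this sum infinite.

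*The three longer constructions are deferred to the appendix.*

**Notation.** We write $\mathcal N_n$ for the standard Gaussian on $\mathbb R^n$, $|x|$ for the length of a vector, $x^i$ for its coordinates and $x^{1..k}$ for its prefixes. A kernel from $X$ to $Y$ is written $X\leadsto Y$. For measures, $\rho|_A$ is a restriction, $f_*\rho$ an image and $\rho\wedge\rho'$ a minimum. Sets and maps are Borel, and densities between kernels are chosen jointly measurable. A bijection is ***nonsingular*** if it and its inverse preserve null sets.

## 2 Background

### 2.1 Tree representable functions

The ***trace space*** is $\mathbb T=\bigsqcup_{n\ge1}\mathbb R^n$, with the measure $\mu$ that equals $\mathcal N_n$ on $\mathbb R^n$. A program defines a density $w:\mathbb T\to[0,\infty)$ that is ***tree representable***: no element of its support $S=\{w>0\}$ is a proper prefix of another. As in Mak et al. (2022), we assume:

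- **(V1)** $w$ is integrable. We normalise it so that the target $\nu=w\mu$ is a probability measure.
- **(V2)** The program terminates almost surely: $\mu(S)=1$.

Put $S_n=S\cap\mathbb R^n$, and define $S_{\le n}$, $S_{>n}$ and so on accordingly. A vector $x$ is ***finished*** if it has a prefix in $S$, possibly $x$ itself. This prefix is its ***trace*** $\hat x$. The unfinished vectors of length $n$ form the set $U_n$.

The ***flow*** of a Markov kernel $P$ on $S$ is $F(dx,dy)=\nu(dx)P(x,dy)$. The kernel is ***reversible*** if its flow is symmetric. We identify kernels that have the same flow. Kernels converge ***weakly*** if their flows converge weakly on $\mathbb T\times\mathbb T$.

### 2.2 Nonparametric involutive MCMC

A ***state*** of level $n$ is a pair $z=(x,v)$ in $E_n=\mathbb R^n\times\mathbb R^n$, which carries the measure $\lambda_n=\mathcal N_{2n}$. We write $z^{1..k}=(x^{1..k},v^{1..k})$ and identify $E_n$ with $E_{n-1}\times\mathbb R^2$. The state is finished if $x$ is, and then $\hat z=\hat x$.

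A sampler has two ingredients. The first is an ***auxiliary kernel*** $K(x,dv)=\kappa(x,v)\,\mathcal N_{|x|}(dv)$ for $x\in S$. The ***Gaussian*** auxiliary kernel is $\kappa=1$. The second is a family of nonsingular involutions $\Phi_n$ of $E_n$ with the ***projection commutation property***:

- **(V3)** For $k\le m$ and almost every $z\in E_m$, if $z^{1..k}$ is finished then $(\Phi_mz)^{1..k}=\Phi_k(z^{1..k})$.

Let $\pi_n$ be the measure on $E_n$ whose $\lambda_n$-density is $w(\hat x)\,\kappa(\hat x,v^{1..|\hat x|})$ on finished states and zero elsewhere.

> **NP-iMCMC.** From the current trace $x$:
>
> 1. Draw $v\sim K(x,\cdot)$, and set $z=(x,v)$ and $n=|x|$.
> 2. While $\Phi_nz$ is unfinished, append a draw from $\mathcal N_2$ to $z$ and increase $n$.
> 3. Propose the trace of $\Phi_nz$. Accept it with probability
> $$\min\Big\{1,\ \frac{(d\Phi_{n*}\pi_n/d\lambda_n)(z)}{(d\pi_n/d\lambda_n)(z)}\Big\},$$
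> and otherwise repeat $x$.

A sampler ***realises*** $P$ if $P$ is its transition kernel.

*Remark 2.1.* (i) For differentiable involutions, Step 3 is the Jacobian formula of Mak et al. Their main text assumes differentiability everywhere. Their appendix assumes it almost everywhere and uses the change of variables formula. Our formulation, which follows Tierney (1998) and Andrieu et al. (2020), covers both.

(ii) A run that never leaves Step 2 counts as a rejection. This convention only strengthens our negative results. Every sampler that we construct halts almost surely from $\nu$-almost every trace.

By (V3), the states $\Phi_nz$ examined in Step 2 extend one another. Hence a run from length $k$ that proposes length $l$ stops at level $n=\max\{k,l\}$. For $A\subseteq S_k$ and $B\subseteq S_l$, the equilibrium probability of an accepted move from $A$ to $B$ is therefore

$$(\pi_n\wedge\Phi_{n*}\pi_n)(\Gamma_{AB}),\qquad \Gamma_{AB}=\{z\in E_n:\ \hat z\in A,\ \widehat{\Phi_nz}\in B\}.\tag{1}$$

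The involution $\Phi_n$ preserves this measure and maps $\Gamma_{AB}$ to $\Gamma_{BA}$. So every realised kernel is reversible.

## 3 The kernels of NP-iMCMC

### 3.1 Example: births and deaths

Consider the ***geometric program***, which draws Gaussians until one is positive and then scores by a positive function of their number. Here

$$S_m=(-\infty,0]^{m-1}\times(0,\infty),\qquad w=2^m\nu_m\ \text{ on }S_m,$$

where $\nu_m=\nu(S_m)>0$.

Let $\xi:\mathbb R\to(0,\infty)$ be the increasing map that sends the Gaussian to the half-Gaussian. Call $k\ge1$ *active* if $k$ is odd and $v^1>0$, or $k$ is even and $v^1\le0$. Up to null sets, define $\Phi_n$ as follows, leaving unchanged everything that is not mentioned.

- If $|\hat x|=k<n$ and $k$ is active, replace $(x^k,x^{k+1})$ by $(-x^k,\xi(x^{k+1}))$.
- If $|\hat x|=k+1$ and $k$ is active, apply the inverse replacement.
- If $n$ is active and $x^1,\dots,x^{n-1}\le0$, negate $x^n$.

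These are piecewise smooth involutions that satisfy (V3). With the Gaussian auxiliary kernel, the sampler proposes each neighbouring length $k$ with probability $\frac12$, and accepts from length $m$ with probability $\min\{1,\nu_k/\nu_m\}$.

Watch what the maps do on successive prefixes of a long trace. At each active level $k$, the involution $\Phi_k$ offers a destination of length $k$. If the trace does not end at level $k+1$, then $\Phi_{k+1}$ withdraws the offer. We shall see that every sampler must offer a destination of length $k$ at level $k$, and that a continuous sampler can never withdraw it.

### 3.2 Three conditions

**Definition 3.1.** Let $P$ be reversible and $\Lambda\ge1$. The kernels $R_k:\mathbb R^k\leadsto S_k$ and $Q_j:\mathbb R^j\leadsto S_{\le j}$ below have mass at most one, and each condition is required for $\nu$-almost every $x$.

1. $P$ is ***prefix-dominated*** if there are $R_k$ with $P(x,\cdot)|_{S_k}\ll R_k(x^{1..k},\cdot)$ for all $k<|x|$.
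2. $P$ is ***$\Lambda$-bounded*** if there are $Q_j$ with $P(x,\cdot)|_{S_{\le j}}\le\Lambda\,Q_j(x^{1..j},\cdot)$ for all $j<|x|$.
3. $P$ is ***summable*** if there are $R_k$ with $P(x,\cdot)|_{S_k}\le R_k(x^{1..k},\cdot)$ for all $k<|x|$, and

$$\sum_{k<|x|}R_k(x^{1..k},S_k)+P\big(x,\,S_{\ge|x|}\setminus\{x\}\big)\le1.\tag{2}$$

If the downward moves of $P$ have a density $p(x,y)$, then Fubini's theorem turns $\Lambda$-boundedness into the inequality

$$\int_{S_{\le j}}\ \operatorname*{ess\,sup}_{x\in S,\ x^{1..j}=s}p(x,y)\ \mu(dy)\le\Lambda\qquad\text{for all }j\text{ and almost all }s\in U_j.$$

The logarithm of this integral is the *maximal leakage* (Issa et al., 2020) from the coordinates after $s$ to the destination, restricted to destinations of length at most $j$.

An auxiliary kernel is ***non-anticipating*** if, for every $j<|x|$, the law of $v^{1..j}$ under $K(x,\cdot)$ is a kernel $K_j(x^{1..j},\cdot)$ of the prefix alone. Examples are the Gaussian kernel and the random walk kernel that adds independent noise of a fixed variance to each coordinate.

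### 3.3 Characterisation

Property (V3) concerns states that are finished *before* the move. Since the maps are involutions, it also constrains states that are finished *after* it.

**Lemma 3.2.** *For $j\le m$ and almost every $z\in E_m$, if $(\Phi_mz)^{1..j}$ is finished then it equals $\Phi_j(z^{1..j})$.*

*Proof.* By nonsingularity we may apply (V3) to $\Phi_mz$. This gives $z^{1..j}=\Phi_j((\Phi_mz)^{1..j})$. Now apply $\Phi_j$. ∎

**Theorem 3.3 (Characterisation).** *Let $P$ be reversible and $\Lambda\ge1$.*

1. *Some NP-iMCMC sampler realises $P$ if and only if $P$ is prefix-dominated.*
2. *Some sampler with $\kappa\le\Lambda$ realises $P$ if and only if $P$ is $\Lambda$-bounded.*
3. *Some sampler with a non-anticipating auxiliary kernel realises $P$ if and only if $P$ is $1$-bounded. The Gaussian auxiliary kernel then suffices.*

*In each case the sampler can be chosen so that it never rejects.*

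*Proof of necessity.* For $A\subseteq S_{\le j}$, let $D(s,A)$ be the set of $u\in\mathbb R^j$ for which $\Phi_j(s,u)$ is finished with trace in $A$. Put $Q_j(s,A)=\mathcal N_j(D(s,A))$. By Lemma 3.2, for almost every $x\in S_{>j}$ and all such $A$,

$$P(x,A)\le K\big(x,\{v:\ v^{1..j}\in D(x^{1..j},A)\}\big).$$

The right side vanishes whenever $Q_j(x^{1..j},A)$ does, so $R_j=Q_j|_{S_j}$ witnesses prefix-domination. If $\kappa\le\Lambda$, the right side is at most $\Lambda Q_j(x^{1..j},A)$. If $K$ is non-anticipating, it equals $K_j(x^{1..j},D(x^{1..j},A))$, which is itself a kernel of the prefix with mass at most one. ∎

Sufficiency is proved in App. A. We first build a procedure that reads the state from left to right while holding at most one candidate destination. Reversibility then lets us match the states that move down to $y$ with those that move up from $y$. Because only one candidate is held at a time, these matchings never compete for a state, and they assemble into an involution at every level.

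*Remark 3.4.* (i) $P$ is $\Lambda$-bounded exactly when $\Lambda^{-1}P+(1-\Lambda^{-1})\mathrm{Id}$ is $1$-bounded. The same number thus measures how concentrated the auxiliary kernel must be, and how much a Gaussian sampler must slow $P$ down.

(ii) Every reversible kernel whose downward moves have a density is realisable. If all traces have the same length, the conditions are vacuous.

## 4 Differentiable involutions

### 4.1 Rigidity

The map $\xi$ of Sec. 3.1 is not onto $\mathbb R$, and the room that it leaves is what allows an offer to be withdrawn. Continuity removes this room and gives a converse to Lemma 3.2.

**Lemma 4.1 (Irrevocability).** *Suppose that the involutions are continuous, and let $k<m$. For almost every $z\in E_k$ such that $\Phi_kz$ is finished, every extension $\tilde z\in E_m$ of $z$ satisfies $(\Phi_m\tilde z)^{1..k}=\Phi_kz$.*

*Proof.* Put $z'=\Phi_kz$ and $d=2(m-k)$. For almost every such $z$, property (V3) holds almost everywhere on the fibre $\{z'\}\times\mathbb R^d$, and hence everywhere on it by continuity. Thus $\Phi_m$ maps this fibre continuously and injectively into $\{z\}\times\mathbb R^d$.

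By invariance of domain, the image is open in $\{z\}\times\mathbb R^d$. It is also closed, because $\Phi_m$ is a homeomorphism of $E_m$. So the image is the whole fibre. As $\Phi_m$ is an involution, it maps that fibre back onto $\{z'\}\times\mathbb R^d$. ∎

### 4.2 The closure of the smooth samplers

Irrevocability is the only obstruction to smooth approximation, provided that the program satisfies one more assumption.

- **(V4)** Each $U_n$ has a Lebesgue-null boundary, and its interior is connected or empty.

This holds whenever the sets $U_n$ are convex. Examples are the geometric program, a Gaussian random walk stopped on leaving an interval, and a mixture model whose trace length is a monotone function of the first draw.

**Theorem 4.2 (Smooth samplers).**

1. *A sampler with continuous involutions and a non-anticipating auxiliary kernel has a summable transition kernel. Every weak limit of summable kernels is summable.*
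2. *Under (V4), every summable kernel is a weak limit of kernels of samplers with the Gaussian auxiliary kernel and $C^\infty$ involutions that satisfy (V3) everywhere.*

*Proof of 1.* For $A\subseteq S_k$ put

$$R_k(s,A)=K_k\big(s,\{u:\ \Phi_k(s,u)\in A\times\mathbb R^k\}\big).\tag{3}$$

By Lemmas 3.2 and 4.1, for almost every $x$ and each $k<|x|$, the law of the proposal from $x$ restricted to $S_k$ is *exactly* $R_k(x^{1..k},\cdot)$. Off the diagonal, $P(x,\cdot)$ is bounded by the law of the proposal, which has mass at most one. This proves summability.

Now let summable kernels $P_i$, with witnesses $R_{i,k}$, converge weakly to $P$. The limiting flow is symmetric. For bounded continuous $\chi$, the functions $x\mapsto\int\chi(x,y)P_i(x,dy)$ converge weak-\* in $L^\infty(\nu)$ to the corresponding function for $P$. Indeed, they are uniformly bounded, and bounded continuous test functions are dense in $L^1(\nu)$.

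Along a diagonal subsequence, the measures $\mathcal N_k(ds)R_{i,k}(s,dy)$ converge vaguely on $\mathbb R^k\times\mathbb R^k$ for every $k$. The limit has first marginal at most $\mathcal N_k$, so it is $\mathcal N_k(ds)R_k(s,dy)$ for a kernel $R_k$ of mass at most one. For $\psi\in C_c(\mathbb R^k)$, the same density argument gives $R_{i,k}\psi\to R_k\psi$ weak-\* in $L^\infty(\mathcal N_k)$. As functions of $x^{1..k}$, they therefore converge weak-\* in $L^\infty(\nu|_{S_m})$ for each $m>k$.

Weak-\* limits preserve inequalities. For almost every $x\in S_m$ we obtain

$$\int_{S_k}\psi_k(y)P(x,dy)\le R_k\psi_k(x^{1..k}),\qquad \sum_{k<m}R_k\psi_k(x^{1..k})+\int\chi(x,y)P(x,dy)\le1.$$

Here $k<m$, the functions $\psi_k\in C_c(\mathbb R^k)$ and $\chi$ take values in $[0,1]$, and $\chi$ is continuous and vanishes when $y=x$ or $|y|<|x|$. Use a countable dense family of $\psi_k$ in the first inequality. In the second, let $\psi_k\uparrow1$ and $\chi\uparrow\mathbf 1\{y\ne x,\ |y|\ge|x|\}$. This shows that the kernels $R_k|_{S_k}$ witness summability of $P$. ∎

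Part 2 is proved in App. B. Each involution constructed there is a smooth conjugate of the momentum flip $(x,v)\mapsto(x,-v)$.

## 5 Transforming NP-iMCMC samplers

Conjugating an involution by a bijection is Trick 4 of Neklyudov et al. (2020). Mak et al. observe that it is unavailable in NP-iMCMC, since a composite of maps satisfying (V3) need not satisfy it. We show that this missing trick accounts for the restrictions in Theorem 3.3.

A ***Multiple Step*** sampler (Mak et al., 2022) has families of nonsingular bijections $f_{1,n},\dots,f_{L,n}$ of $E_n$. Each family satisfies (V3), and $f_{L,n}\circ\dots\circ f_{1,n}$ is an involution for every $n$. The sampler applies the maps in turn, extending the initial state until the current intermediate state is finished. It then applies Step 3 to the composite. The construction was introduced to save computation, but it also increases expressive power.

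**Theorem 5.1 (Two steps suffice).** *Let $P$ be reversible. Suppose that $P(x,\{x\})>0$ on a non-null subset of each non-null $S_m$. Then $P$ is realised by a Multiple Step sampler with $L=2$ and the Gaussian auxiliary kernel.*

In particular, the theorem applies to the ***lazy*** kernel $(1-\varepsilon)P+\varepsilon\,\mathrm{Id}$, for every reversible $P$ and every $\varepsilon\in(0,1]$.

The proof is in App. C. We use Theorem 3.3 to realise a kernel that has the right flow between each pair of lengths, but forgets the starting point when it changes length. We then restore the dependence by conjugating with a bijection that preserves the length of the trace.

## 6 Case studies

### 6.1 Split and merge

Let $S$ consist of the traces $(u,a)$ with $u\le0$ and $(u,a,b)$ with $u>0$, where $a,b\in\mathbb R^d$. Put

$$\vartheta(u,a)=a,\qquad\vartheta(u,a,b)=(a+b)/\sqrt2,$$

and let $w$ be a positive function of $\vartheta$. The usual reversible jump move negates $u$ and preserves $\vartheta$. It discards $(a-b)/\sqrt2$ when merging and draws it from $\mathcal N_d$ when splitting. It is always accepted, whatever the likelihood.

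**Corollary 6.1.** *In equilibrium, every NP-iMCMC sampler for this program has probability zero of changing the length while preserving $\vartheta$. If $w=1$ on $S$, a $\Lambda$-bounded kernel has probability at most $\Lambda(2\delta/\sqrt\pi)^d$ of changing the length while moving $\vartheta$ by at most $\delta$ in the maximum norm.*

*Proof.* By reversibility it suffices to consider merges and double their probability. Fix the prefix $s=(u,a)$. The sets $\{y\in S_{d+1}:\vartheta(y)=(a+b)/\sqrt2\}$ are disjoint for distinct $b$. All but countably many of them are therefore $R_{d+1}(s,\cdot)$-null, and Theorem 3.3 gives the first claim.

For the second, fix $s$ and $y$. The admissible values of $b$ form a cube of side $2\sqrt2\,\delta$, of Gaussian measure at most $(2\delta/\sqrt\pi)^d$. Integrate against $\Lambda Q_{d+1}(s,dy)$, and then over the prefixes with $u>0$, which have mass $\frac12$. ∎

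The first argument also excludes any move that copies a discarded coordinate into the new trace, such as deleting an entry from the middle of a list of real parameters.

Take $w=1$ and follow the split or merge by $\vartheta\mapsto\sqrt{1-t^2}\,\vartheta+t\zeta$, with $\zeta\sim\mathcal N_d$ and $0<t<1$. The resulting kernel is reversible and prefix-dominated. By Corollary 6.1, it is not $\Lambda$-bounded once $t$ is small enough. So the first two conditions of Definition 3.1 are different.

### 6.2 Birth and death

Return to the geometric program. Let $p_{mk}=F(S_m\times S_k)/\nu_m$ be the equilibrium probability of moving to length $k$, given length $m$.

**Corollary 6.2.** *For the geometric program:*

1. *Every summable kernel satisfies $\sum_{k\ge1}\sup_{m>k}p_{mk}\le1$.*
2. *Let $\nu_m=e^{-t}t^{m-1}/(m-1)!$. Fix continuous involutions and a non-anticipating auxiliary kernel, neither depending on $t$. As $t\to\infty$, the equilibrium probability that this sampler changes the length tends to $0$. For the sampler of Sec. 3.1 it tends to $1$.*

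*Proof.* Under $\nu(\cdot\mid S_m)$, the prefix $x^{1..k}$ has the same law $\mathcal N_k(\cdot\mid U_k)$ for all $m>k$. Let $r_k$ be the mean of $R_k(\cdot,S_k)$ under this law. Averaging the summability conditions over $S_m$ gives $p_{mk}\le r_k$ and $\sum_{k<m}r_k\le1$. This proves 1.

By (3), the numbers $r_k$ of a fixed sampler do not depend on $t$. Its probability of changing length is

$$2\sum_kF(S_{>k}\times S_k)\le2\sum_k\min\{\nu_k,r_k\},$$

which tends to zero by dominated convergence. For the sampler of Sec. 3.1 the probability is $\sum_k\min\{\nu_k,\nu_{k+1}\}$. By unimodality this equals $1-\max_k\nu_k$, which tends to one. ∎

For any choice of $(\nu_m)$, the sampler of Sec. 3.1 has $p_{k+1,k}=\frac12$ for infinitely many $k$. Its kernel is therefore $1$-bounded but not summable. The same holds after slowing it down by any constant factor. Differentiability everywhere and differentiability almost everywhere thus define frameworks of different power, even after taking weak limits.

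## 7 Related work and Conclusion

**Involutive MCMC.** The involutive view goes back to Tierney (1998) and was developed by Neklyudov et al. (2020), Cusumano-Towner et al. (2020) and Andrieu et al. (2020). These works show its generality by recovering known algorithms. Spanbauer et al. (2020) prove a universal approximation theorem for involutive networks in a fixed dimension, where the conditions of Definition 3.1 are vacuous.

For probabilistic programs, Mak et al. (2022) and Crăciun et al. (2026) give sufficient conditions for correctness. We know of no earlier characterisation of the kernels that such conditions allow. Nonparametric HMC (Mak et al., 2021) is a Multiple Step sampler, and the lazy samplers of Crăciun et al. have different hypotheses, so our negative results do not cover them.

**Adapted transport.** The closest mathematical work is that of Beiglböck, Pammer and Schrott (2022). They represent every coupling by a bijection of spaces enlarged with uniform noise, which is essentially the fixed-dimension case of Theorem 3.3. They also show that, for absolutely continuous marginals, biadapted bijections are dense among bicausal couplings; see Lassalle (2018) for causal couplings in general.

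A biadapted map commutes with all projections. Property (V3) imposes commutation only after a stopping time, and fibres need not be mapped onto fibres. The leakage bound, and the gap between measurable and continuous maps, come from these differences.

**Borrowed techniques.** The candidate procedure in App. A is a form of unequal-probability reservoir sampling (Chao, 1982). Approximating a measure-preserving map by an exchange of boxes goes back at least to Lax (1971). Building smooth maps as conjugates of periodic ones is the method of Anosov and Katok (1970).

**Conclusion.** Projection commutation makes the choice of a shorter trace an online decision, and continuity makes that decision irrevocable. A second step lifts the online restriction.

Our results concern which transition kernels can be implemented. They do not bound the mixing time of samplers tailored to the target, since independent sampling from $\nu$ is summable. The maps constructed for Theorems 3.3 and 5.1 are measurable, and we make no claim about the cost of evaluating them. We have not determined the closure of the smooth samplers when (V4) fails, although Theorem 4.2(1) still applies there.

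## References

- Andrieu, C., Lee, A. and Livingstone, S. (2020). A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881.
- Anosov, D. V. and Katok, A. B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* 23.
- Beiglböck, M., Pammer, G. and Schrott, S. (2022). Denseness of biadapted Monge mappings. arXiv:2210.15554.
- Chao, M. T. (1982). A general purpose unequal probability sampling plan. *Biometrika* 69.
- Crăciun, M.-N., Ong, C.-H. L., Schrijvers, T. and Staton, S. (2026). LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. arXiv:2608.08588.
- Cusumano-Towner, M., Lew, A. K. and Mansinghka, V. K. (2020). Automating involutive MCMC using probabilistic and differentiable programming. arXiv:2007.09871.
- Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.
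- Hirsch, M. W. (1976). *Differential Topology*. Springer.
- Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Lassalle, R. (2018). Causal transport plans and their Monge–Kantorovich problems. *Stoch. Anal. Appl.* 36.
- Lax, P. D. (1971). Approximation of measure preserving transformations. *Comm. Pure Appl. Math.* 24.
- Mak, C., Zaiser, F. and Ong, L. (2021). Nonparametric Hamiltonian Monte Carlo. *ICML*. arXiv:2106.10238.
- Mak, C., Zaiser, F. and Ong, L. (2022). Nonparametric involutive Markov chain Monte Carlo. *ICML*. arXiv:2211.01100.
- Neklyudov, K., Welling, M., Egorov, E. and Vetrov, D. (2020). Involutive MCMC: a unifying framework. *ICML*. arXiv:2006.16653.
- Rokhlin, V. A. (1949). On the fundamental ideas of measure theory. *Mat. Sbornik* 25.
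- Spanbauer, S., Freer, C. and Mansinghka, V. (2020). Deep involutive generative models for neural MCMC. arXiv:2006.15167.
- Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.

# Appendix

## A Sufficiency in Theorem 3.3

An ***isomorphism*** of finite measures is a measure-preserving Borel bijection between sets of full measure. A map $c$ is ***diffuse*** for $\rho$ if almost all conditional measures of $\rho$ given $c$ are atomless. It is then also diffuse for every finite $\rho'\ll\rho$.

**Fact A.1** (Rokhlin, 1949). *Let $\rho_1,\rho_2$ be finite measures on standard Borel spaces. Let $c_1,c_2$ be diffuse maps into a third such space, with $c_{1*}\rho_1=c_{2*}\rho_2$. Then there is an isomorphism $T$ from $\rho_1$ to $\rho_2$ with $c_2\circ T=c_1$.*

Indeed, embed each space in $\mathbb R$. The conditional distribution function then identifies $\rho_i$ with the product of $c_{i*}\rho_i$ and the uniform distribution.

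Part 3 of the theorem follows from part 2, because $\kappa\le1$ forces $\kappa=1$ almost everywhere. We treat parts 1 and 2 together.

### A.1 Candidate distributions

We define kernels $H_n:S_n\cup U_n\leadsto S_{\le n}$ of mass at most one such that

$$H_n(x,\cdot)|_{S_{<n}}\le H_{n-1}(x^{1..n-1},\cdot),\tag{4}$$

and such that, for some function $\gamma$ and almost every $x\in S_n$,

$$P(x,dy)|_{S_{\le n}}=\gamma(x,y)\,H_n(x,dy).\tag{5}$$

*The prefix-dominated case.* For $x\in U_n$ put $H_n(x,\cdot)=\sum_{k\le n}2^{-k}R_k(x^{1..k},\cdot)$. For $x\in S_n$ use the same formula, with $R_n(x,\cdot)$ replaced by $P(x,\cdot)|_{S_n}$. The mass is less than one, (4) is an equality, and prefix-domination gives (5).

*The $\Lambda$-bounded case.* For $x\in U_n$ and $k\le n$ put

$$H_n(x,\cdot)|_{S_k}=\bigwedge_{j=k}^nQ_j(x^{1..j},\cdot)|_{S_k}.$$

Then $H_n\le Q_n$, and (4) holds. For $x\in S_n$ put $H_n(x,\cdot)=\Lambda^{-1}P(x,\cdot)|_{S_{\le n}}$, or zero on the null set where $\Lambda$-boundedness fails. Then (4) follows from $\Lambda$-boundedness, and (5) holds with $\gamma=\Lambda$.

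### A.2 The reservoir and the auxiliary kernel

Split each Gaussian coordinate $v^n$ measurably into two independent uniform variables, a *working* part and a *spare* part. Put $c_0=\bot$. For a state $(x,v)$ with $x\in S_n\cup U_n$, define a candidate $c_n(x,v)\in S_{\le n}\cup\{\bot\}$ as follows, using the working part of $v^n$ as the source of randomness.

1. If the candidate $c_{n-1}$ of the prefix is some $y\ne\bot$, keep it with probability equal to the density at $y$ of the left side of (4) with respect to the right side.
2. If nothing was kept, draw $c_n$ from $H_n(x,\cdot)|_{S_n}/(1-H_n(x,S_{<n}))$, and give the remaining probability to $\bot$. If the denominator vanishes, put $c_n=\bot$.

By induction, when $v\sim\mathcal N_n$ the law of $c_n(x,v)$ restricted to $S$ is $H_n(x,\cdot)$. Indeed, the first step produces $H_n(x,\cdot)|_{S_{<n}}$, and the second is reached with probability $1-H_n(x,S_{<n})$.

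A candidate of length $k$ can be drawn only at level $k$. Hence

$$|c_n|=k\quad\Longrightarrow\quad c_k=c_{k+1}=\dots=c_n.\tag{6}$$

The spare parts are never used. So every function of $(x,c_n)$ is diffuse for every finite absolutely continuous measure on these states.

For $x\in S_n$ define

$$\kappa(x,v)=\begin{cases}\gamma(x,c_n)&\text{if }c_n\ne\bot,\\[2pt] P(x,S_{>n})\big/\big(1-H_n(x,S)\big)&\text{if }c_n=\bot.\end{cases}$$

The denominator vanishes only if the numerator does, and we read $0/0$ as $1$. Where (5) fails, put $\kappa=1$.

Under $K(x,\cdot)$, the candidate has law $P(x,\cdot)$ on $S_{\le n}$ and equals $\bot$ with probability $P(x,S_{>n})$. In the $\Lambda$-bounded case the second line is at most one, so $\kappa\le\Lambda$.

### A.3 The involutions

Draw $x\sim\nu$ and $v\sim K(x,\cdot)$, and append infinitely many Gaussian pairs. Let $\Pi$ be the law of the resulting infinite state $z$. Put $\tau=|\hat z|$ and $c=c_\tau(z^{1..\tau})$. Decompose $\Pi$ into its restrictions

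$$\Pi_k^\downarrow\ \text{ to }\{|c|=k<\tau\},\qquad\Pi_k^\uparrow\ \text{ to }\{\tau=k,\ c=\bot\},\qquad\Pi_k^=\ \text{ to }\{|c|=k=\tau\}.$$

For $n\ge k$, let $\Pi^\downarrow_{k,n}$, $\Pi^\uparrow_{k,n}$ and $\Pi^=_{k,n}$ be their marginals on $E_n$. These are absolutely continuous. The ***carrier*** of each is the set where its density is positive.

*For fixed $n$, the $3n$ carriers are disjoint up to null sets.* By (6), $\Pi^\downarrow_{k,n}$ is concentrated on $\{\tau>k,\ |c_{\min\{n,\tau\}}|=k\}$. These events, and those defining $\Pi^\uparrow_k$ and $\Pi^=_k$ for $k\le n$, depend only on $z^{1..n}$ and are pairwise disjoint.

Under $\Pi^\downarrow_{k,k}$, the candidate $c_k$ has law $F(S_{>k}\times\cdot)|_{S_k}$. Under $\Pi^\uparrow_{k,k}$, the trace has law $F(\cdot\times S_{>k})|_{S_k}$. These laws agree by reversibility. Fact A.1 gives an isomorphism $T_{k,k}$ from $\Pi^\downarrow_{k,k}$ to $\Pi^\uparrow_{k,k}$ with

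$$\widehat{T_{k,k}z}=c_k(z).$$

For $n>k$, apply Fact A.1 inductively to the diffuse maps $z\mapsto T_{k,n-1}(z^{1..n-1})$ and $z\mapsto z^{1..n-1}$. This gives isomorphisms $T_{k,n}$ from $\Pi^\downarrow_{k,n}$ to $\Pi^\uparrow_{k,n}$ with

$$(T_{k,n}z)^{1..n-1}=T_{k,n-1}(z^{1..n-1}).\tag{7}$$

Their inverses satisfy the same identity. Together they define an isomorphism $T_k$ from $\Pi^\downarrow_k$ to $\Pi^\uparrow_k$.

Under $\Pi^=_{k,k}$, the pair $(\hat z,c)$ has the symmetric law $F|_{S_k\times S_k}$. Fact A.1 identifies $\Pi^=_{k,k}$ with the product of this law and $\mathcal N_1$. Swapping the two traces gives a measure-preserving involution $T^=_k$, which sends $z$ to a state with trace $c$ and fixes $z$ when $c=\hat z$. Extend it by the identity on later coordinates.

Define $\Phi_n$ to be $T_{k,n}$, $T_{k,n}^{-1}$ and $T^=_k$ on the respective carriers, for $k\le n$, after removing null sets to make the domains disjoint. Let it be the identity elsewhere. Each measure is equivalent to $\lambda_n$ on its carrier, so $\Phi_n$ is a nonsingular involution. It preserves

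$$\rho_n=\sum_{k\le n}\big(\Pi^\downarrow_{k,n}+\Pi^\uparrow_{k,n}+\Pi^=_{k,n}\big).$$

### A.4 Correctness

*Projection commutation.* Suppose that $z\in E_m$ and that $z^{1..j}$ is finished. The coordinates after $j$ are then independent Gaussian padding. So, almost everywhere, $z$ and $z^{1..j}$ lie in corresponding carriers or both lie in none. Property (V3) follows from (7).

*Acceptance.* On finished states, $\rho_n=\pi_n$. The ratio in Step 3 is therefore one almost surely, since $z$ and $\Phi_nz$ are both finished there.

*The flow.* A state drawn from $\Pi^\downarrow_k$ or $\Pi^=_k$ proposes $c$ without extension. So the sampler's flow agrees with $F$ on $\{|y|\le|x|\}$.

For a state $z$ drawn from $\Pi^\uparrow_k$, Step 2 examines the prefixes of $z'=T_k^{-1}z$. This state has law $\Pi^\downarrow_k$, so it is finished almost surely and the loop halts. The start and the proposal are $(c(z'),\hat z')$. Their law is the transpose of $F|_{S_{>k}\times S_k}$, which is $F|_{S_k\times S_{>k}}$. Hence the sampler realises $P$. ∎

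## B Proof of Theorem 4.2(2)

We use the following form of the disc theorem (see Hirsch, 1976, Ch. 8).

**Fact B.1.** *Let $G\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. Take finitely many disjoint closed boxes in $G$, and orientation-preserving affine embeddings of them into $G$ with disjoint images. Then a smooth, compactly supported isotopy of $G$ leads from the identity to a diffeomorphism that extends these embeddings.*

To obtain it, shrink the boxes, move their centres one at a time, deform their linear parts within $GL_d^+$, and expand them again. Then apply the isotopy extension theorem.

Apply $t\mapsto\mathcal N_1((-\infty,t])-\frac12$ to every coordinate. This changes neither the hypotheses nor the conclusion. We may thus assume that coordinates range over $I=(-\frac12,\frac12)$ with Lebesgue measure. Write $\sigma_n(x,v)=(x,-v)$ on $E_n=I^n\times I^n$.

Let $P$ be summable, with flow $F$ and witnesses $R_k$. Fix $\varepsilon\in(0,1)$.

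### B.1 Discretisation

Divide $I$ into equal open intervals. A ***cell*** of length $n$ is a product of $n$ of them. Let $\mathcal A$ be the set of cells of length at most $M$ that are contained in $S$. Let $\mathcal U$ be the set of their nonempty proper prefixes. Each $s\in\mathcal U$ lies in the interior of $U_{|s|}$.

Let $\bar w$ be the average of $w$ on each cell of $\mathcal A$, and zero elsewhere. By (V4), each $S_n$ has a null boundary. So we can choose $M$, and then the mesh, such that $\|w-\bar w\|_1\le\varepsilon$ and all these cells have diameter at most $\varepsilon$.

For distinct $a,b\in\mathcal A$, let $p(a,b)$ be $1-\varepsilon$ times the Lebesgue average of $P(\cdot,b)$ over $a$. For $s\in\mathcal U$ with $|s|=|b|$, let $r(s,b)$ be $1-\varepsilon$ times the average of $R_{|b|}(\cdot,b)$ over $s$. Put

$$\phi(a,b)=\min\{\nu(a)p(a,b),\ \nu(b)p(b,a)\}.$$

We have $\sum_{a\ne b}|\nu(a)p(a,b)-F(a\times b)|\le2\varepsilon$. Since $F$ is symmetric,

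$$\sum_{a\ne b}|\phi(a,b)-F(a\times b)|\le4\varepsilon.\tag{8}$$

Averaging the summability conditions over $a$ gives

$$\phi(a,b)\le\nu(a)\,r(a^{1..|b|},b)\quad\text{for }|b|<|a|,\tag{9}$$

$$\sum_{|b|<|a|}r(a^{1..|b|},b)+\sum_{|b|\ge|a|,\ b\ne a}\frac{\phi(a,b)}{\nu(a)}\le1-\varepsilon.\tag{10}$$

For $t\in\mathcal U$ with $|t|\ge|b|$, let $\phi(t,b)=\phi(b,t)$ be the sum of $\phi(a,b)$ over the cells $a\in\mathcal A$ that extend $t$. Reset $r(s,b)$ to zero whenever $\phi(s,b)=0$. Then (9) and (10) still hold, and $r(s,b)>0$ exactly when $\phi(s,b)>0$.

### B.2 An exchange of boxes

For cells $t,u\in\mathcal A\cup\mathcal U$ of equal length, put

$$\beta(t,u)=\begin{cases}r(t,u)&\text{if }t\in\mathcal U,\ u\in\mathcal A,\\ \phi(t,u)/\nu(t)&\text{if }t\in\mathcal A,\ u\ne t,\\ 0&\text{otherwise.}\end{cases}$$

Thus $\beta(t,u)>0$ if and only if $\beta(u,t)>0$. Write $t^-$ for $t$ without its last factor.

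**Root boxes.** We define boxes $\Omega(t)$ of auxiliary vectors recursively, starting from a point of volume one for the empty cell. For $|t|=n$, cut $\Omega(t^-)\times I$ according to the value of $|v^n|$ into:

- a symmetric pair of boxes of total volume $\beta(t,u)$, for each $u$ with $\beta(t,u)>0$;
- a central box $\Omega(t)$, which has volume at least $\varepsilon$ by (10).

Let $B^\pm(t,u)\subseteq E_n$ be the products of $t$ with the two boxes of the pair for $u$. For $t\in\mathcal A$, also let $B^\pm(t,t)$ be the halves $\pm v^n>0$ of $t\times\Omega(t)$. These are the *root boxes* of level $n$. Match $B^+(t,u)$ with $B^-(u,t)$ by an affine bijection whose determinant has sign $(-1)^n$, and use its inverse in the other direction.

**Derived boxes.** Fix $s\in\mathcal U$ and $b\in\mathcal A$ with $\beta(s,b)>0$, and a sign. Put $C_s=B^\pm(s,b)$ and $C'_s=B^\mp(b,s)$. For each cell $t=t^-\times i$ of $\mathcal A\cup\mathcal U$ that properly extends $s$ and has $\phi(t,b)>0$, put

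$$C_t=C_{t^-}\times(i\times J_t),\qquad C'_t=C'_{t^-}\times(I\times J'_t).$$

If $t\in\mathcal U$, then $J_t=I$. If $t\in\mathcal A$, then $J_t\subseteq I$ is an interval of length $\phi(t,b)/(\nu(t)r(s,b))$, which exists by (9). The intervals $J'_t$ have length $\phi(t,b)/\phi(t^-,b)$, and those with a common parent partition $I$ up to endpoints.

Match $C_t$ with $C'_t$ by the product of the parents' matching and an orientation-reversing affine bijection of the last rectangles.

Give finished states the density $\bar w(\hat z)$. For $a\in\mathcal A$, the boxes $C_a$ and $C'_a$ then both have mass $\phi(a,b)/2$. So do $B^\pm(a,b)$ and $B^\mp(b,a)$ when $a,b\in\mathcal A$ are distinct and of equal length. The density is constant on each of these boxes, so their matchings preserve it.

### B.3 Smooth involutions

Choose $1>\theta_1>\dots>\theta_M>0$. The ***core*** of a box of level $n$ is the closed concentric box scaled by $\theta_n$. Matchings send cores to cores. Choose $\delta\in(0,\frac12)$ such that $|v^n|>\delta$ on every root core of level $n$, for all $n\le M$.

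Let $W_0$ be a point, and for $1\le n\le M$ put

$$W_n=\big(\operatorname{int}U_n\times(-\delta,\delta)^n\big)\ \cup\bigcup_{s\in\mathcal U,\ |s|=n}\operatorname{int}\operatorname{core}\big(s\times\Omega(s)\big),\qquad G_n=(W_{n-1}\times I^2)\setminus\overline{W_n}.$$

The set $W_n$ contains the states that are still waiting to select a destination. It is open and $\sigma_n$-invariant, consists of unfinished states, and lies in $W_{n-1}\times I^2$. By (V4) it is connected or empty. The set $G_n$ is open and $\sigma_n$-invariant, and contains all root cores of level $n$.

*If there is a root box of level $n$, then $G_n$ is connected.* The set $\overline{W_n}$ is closed under decreasing $|v^n|$, and lies in $\{|v^n|\le\alpha\}$ for some $\alpha<\frac12$. By increasing $|v^n|$, we can therefore join any point of $G_n$ to one of the two connected slabs $W_{n-1}\times I\times\{\pm v^n>\alpha\}$. There is a cell $a\in\mathcal A$ of length $n$. For $x\in a$, the segment on which $v^{1..n-1}=0$ and $v^n$ ranges over $I$ lies in $G_n$ and joins the two slabs.

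We now construct smooth involutions $\Phi_n$ that equal $\sigma_n$ on $W_n$ and equal the matchings on all root and derived cores of level $n$. Start from the identity $\Phi_0$ of a point, and put

$$\Phi_n=h^{-1}\circ(\Phi_{n-1}\times\sigma_1)\circ h,$$

where the diffeomorphism $h$ of $E_n$ is defined in three parts.

1. *On $G_n$.* Here $\Phi_{n-1}\times\sigma_1=\sigma_n$. For each matched pair of root cores, with matching $T:B\to B'$, choose an orientation-preserving affine embedding $e:B\to G_n$. Take the images so small that all the sets $e(B)$ and $\sigma_ne(B)$ can be made disjoint. Fact B.1 gives a diffeomorphism $h$, compactly supported in $G_n$, that equals $e$ on $B$ and $\sigma_neT^{-1}$ on $B'$. Then $\Phi_n=T$ on $B$. If there are no root boxes of level $n$, take the identity.

2. *Over the core of each box $C_t$ of level $n-1$ with $t\in\mathcal U$.* Consider the last rectangles of its children's cores, with their matchings $T'$. Fact B.1 in $I^2$ gives an isotopy $(\psi_u)_{0\le u\le1}$ from the identity, such that $\psi_1=\sigma_1T'$ on each rectangle. Put $h(z,y)=(z,\psi_{\chi(z)}(y))$ for $y\in I^2$. Here $\chi$ is a smooth cutoff that is supported in the interior of the core of $C_t$ and equals one on the projections of the children's cores.

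3. *Elsewhere*, $h$ is the identity.

The cores used in part 2 are disjoint from one another, from the cores of the boxes $C'_t$ of that level, and from $W_{n-1}$. For the last assertion, note that each of them projects into some $G_k$, whereas $W_{n-1}$ projects into $W_k$. So $h$ is a well-defined diffeomorphism. It is the identity on $W_n$ and over the cores of the $C'_t$, and hence $\Phi_n$ has the required properties.

For $n>M$ put $\Phi_n=\Phi_{n-1}\times\sigma_1$ and $W_n=\emptyset$.

The map $h$ preserves every fibre over the complement of $W_{n-1}$, and this complement is $\Phi_{n-1}$-invariant. By induction,

$$(\Phi_mz)^{1..k}=\Phi_k(z^{1..k})\qquad\text{whenever }z^{1..k}\notin W_k.\tag{11}$$

In particular, (V3) holds everywhere.

The sampler also halts almost surely. On infinite states, the maps $\Phi_n$ with $n\ge M$ combine into the product of $\Phi_M$ and momentum flips. This product is nonsingular for the infinite product measure, and almost every infinite state is finished by (V2).

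### B.4 Comparison of flows

Let $F'$ be the flow of this sampler with $\kappa=1$. For distinct $a,b\in\mathcal A$ and $n=\max\{|a|,|b|\}$, formula (1) reads

$$F'(a\times b)=\int_{\Gamma_{ab}}\min\big\{w(\hat z),\ w(\widehat{\Phi_nz})\,|\det\nabla\Phi_n(z)|\big\}\,dz.$$

Let $\bar\phi(a,b)$ be the same integral with $\bar w$ in place of $w$. It is symmetric in $a$ and $b$.

For fixed $a$, the cylinders over the sets $\Gamma_{ab}$ are disjoint. So replacing $w$ by $\bar w$ in the first term costs at most $\|w-\bar w\|_1$ in total. The same holds for the second term after the change of variables $z\mapsto\Phi_nz$. Therefore

$$\sum_{a\ne b}|F'(a\times b)-\bar\phi(a,b)|\le2\varepsilon.\tag{12}$$

We claim that $\bar\phi(a,b)\to\phi(a,b)$ as $\theta_M\to1$. By symmetry, assume $|a|\le|b|$. Up to a null set, the states of level $M$ with trace in $a$ are covered by the cylinders over the following boxes.

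- The boxes $B^\pm(a^{1..k},b')$ with $k<|a|$. Over their cores the proposal is shorter than $a$, by (11).
- The boxes $B^\pm(a,b')$ with $b'\in\mathcal A$, including $b'=a$. Over their cores the proposal lies in $b'$.
- The boxes $C'_{b'}$ derived from $B^\pm(a,(b')^{1..|a|})$, with $b'\in\mathcal A$ longer than $a$. Over their cores the proposal lies in $b'$.

The $\bar w$-mass outside the cores tends to zero. The cores whose proposal lies in $b$ have total mass tending to $\phi(a,b)$. On them, the two terms of the minimum defining $\bar\phi$ are equal, by App. B.2. This proves the claim.

For $\theta_M$ close to one, (8) and (12) now give

$$\sum_{a\ne b}|F'(a\times b)-F(a\times b)|\le7\varepsilon.$$

Both flows have marginals $\nu$, and the cells of $\mathcal A$ cover all but $\varepsilon$ of $\nu$. Hence $\sum_a|F'(a\times a)-F(a\times a)|\le9\varepsilon$. Since cells have diameter at most $\varepsilon$, the integrals of a bounded Lipschitz function against $F'$ and $F$ differ by $O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

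## C Proof of Theorem 5.1

**A realisable kernel with the same block marginals.** Define a flow $F'$ as follows. On each block $S_m\times S_m$ it equals $F$. On $S_m\times S_k$ with $m\ne k$, it is the product of the two marginals of $F|_{S_m\times S_k}$ divided by $F(S_m\times S_k)$, or zero if that mass vanishes.

The flow $F'$ is symmetric and has the same marginals as $F$ on every block. Its kernel $P'$ is prefix-dominated, with $R_k=\nu|_{S_k}$. Apply App. A to $P'$, and denote the resulting objects by $\kappa'$, $c'$, $\pi'_n$, $\Pi'$, $T'_k$ and $\Phi'_n$.

**The conjugating map.** Fix a non-null $S_m$ and work on $S_m\times\mathbb R^m$. Using only the working part of $v^m$, choose $c(x,v)$ so that, for $v\sim\mathcal N_m$, it has law $P(x,\cdot)$ on $S_{\le m}$ and equals $\bot$ otherwise.

Give the state the label $c$ if $|c|<m$, and the label $(x,c)$ if $|c|=m$ or $c=\bot$. Define a second labelling from $c'$ in the same way. By the choice of $F'$, the first label under $w\lambda_m$ has the same law as the second under $w\kappa'\lambda_m$. Both labels are diffuse. Fact A.1 gives a label-preserving isomorphism

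$$g:\ (w\lambda_m)|_{\{c\ne x\}}\longrightarrow(w\kappa'\lambda_m)|_{\{c'\ne x\}},$$

whose image we take inside $\{\kappa'>0\}$.

Up to null sets, the complement of its domain is $\{c=x\}$, and the complement of its image is $\{c'=x\}\cup\{\kappa'=0\}$. Both have positive $\lambda_m$-measure by hypothesis. Any two atomless standard probability spaces are related by a measure-preserving Borel bijection (Kechris, 1995, Thm. 17.41). So $g$ extends to a nonsingular bijection of $S_m\times\mathbb R^m$. If $S_m$ is null, let $g$ be the identity there.

Let $g_n$ apply $g$ to the prefix of length $|\hat z|$ of a finished state $z\in E_n$, leave its later coordinates unchanged, and fix all unfinished states. Put

$$f_{1,n}=\Phi'_n\circ g_n,\qquad f_{2,n}=g_n^{-1}.$$

The families $g_n$ and $g_n^{-1}$ satisfy (V3) and preserve the length of the trace. Hence $f_{1,n}$ satisfies (V3) as well. The composite $g_n^{-1}\Phi'_ng_n$ is an involution. We have therefore defined a Multiple Step sampler, which we run with $\kappa=1$. Its second step never extends the state.

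**Its transition kernel.** Define $\Pi^\downarrow_k$ and $\Pi^\uparrow_k$ as in App. A.3, using $\kappa=1$ and $c$. Since $g$ preserves labels, it carries these measures to their primed counterparts. There are four cases, each up to a null set.

- If $c=x$, then $\Phi'_m$ fixes $gz$, and the sampler returns $x$.
- If $|c|=m$ and $c\ne x$, then $\Phi'_mgz$ has trace $c$ and candidate $x$. Its label records its trace, so $g^{-1}$ leaves the trace unchanged. The proposal is $c$.
- If $|c|=k<m$, then $\Phi'_mgz$ has trace $c$ and candidate $\bot$. Again its label records its trace, and the proposal is $c$. Thus $g^{-1}T'_kg$ is an isomorphism from $\Pi^\downarrow_k$ to $\Pi^\uparrow_k$ that sends $z$ to a state with trace $c(z)$.
- If $c=\bot$ and the trace has length $k$, the sampler applies the inverse of this isomorphism. As in App. A.4, it halts almost surely, and the start and the proposal have joint law $F|_{S_k\times S_{>k}}$.

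In the last three cases, $g_n$ carries $\pi_n$ to $\pi'_n$ at both ends of the move, and $\Phi'_n$ preserves $\pi'_n$ there. The acceptance ratio is therefore one, and the sampler realises $P$. ∎
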